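\documentclass[a4paper,12pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\title{The Optimal Number of Outer Scenarios\\ in Regression Design for LSMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\NN}{{\mathbb{N}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\maketitle

\begin{abstract}
Wei\ss{} and Nikoli\'c bounded the number of low-discrepancy scenarios which make an LSMC regression on orthonormal polynomials well-conditioned. We determine the exact order of this number for Sobol and Halton sequences, in every fixed dimension and for every downward closed polynomial space. It is at most quadratic in the number of basis functions, with no logarithmic factor. Omitting the scenarios in a thin boundary layer can lower the order further, and the resulting design is order-optimal among all point sets. We also obtain the sharp stability threshold in terms of the star-discrepancy alone.
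\end{abstract}

\section{Introduction}

Least Squares Monte Carlo (LSMC) replaces a nested simulation by a regression. The method became known through option pricing \cite{LS01}, and insurers now use it to compute capital requirements, see e.g. \cite{KNK18}. One chooses $N$ values $z_0,\ldots,z_{N-1}\in[0,1)^s$ of the $s$ risk drivers. These are the \textbf{outer scenarios}, and together they form the \textbf{design}. A cashflow model supplies a noisy response at each of them, and the responses are fitted by $m$ orthonormal polynomials $\varphi_1,\ldots,\varphi_m$. With $X_{nj}=\varphi_j(z_n)$, the stability of the fit is governed by the condition number $\kappa(G)$ of
\begin{align} \label{eq:gram}
G=\tfrac1N X^TX.
\end{align}
Scenarios are expensive, so one wants to know how many are needed for $\kappa(G)\le\theta$, where $\theta>1$ is given.\\[12pt]
Wei\ss{} and Nikoli\'c \cite[Theorem 3.1]{WN18} showed that for a sequence with star-discrepancy $D_N^*\le C_0(\log N)^s/N$ it suffices that
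\begin{align} \label{eq:WN}
\frac{N}{(\log N)^s}\ \ge\ \frac{\theta+1}{\theta-1}\,C_0\,m\,V_{\max},
\end{align}
where $V_{\max}$ is the largest Hardy-Krause variation of a product $\varphi_i\varphi_j$. For Legendre polynomials, $mV_{\max}$ is at least of order $m^3$ already in an additive model with two risk drivers of equal degree. Earlier, Migliorati and Nobile \cite{MN15} had proved that $m^2$ low-discrepancy points, up to logarithmic factors, suffice for tensor product spaces. For general downward closed spaces they needed a more demanding condition, which they considered probably not optimal.\\[12pt]
For other kinds of designs, the known bounds involve $K=\max_x\sum_j\varphi_j(x)^2$, which is at most $m^2$ for downward closed spaces \cite{CCMNT15}. Order $K\log K$ random points suffice with high probability \cite{CDL13}. The solution of the Kadison-Singer problem implies that suitable sets of $O(K)$ points exist, see \cite{LT22} and, for $\theta$ close to $1$, \cite[Remarks 1.4 and 1.6]{DK26}. These sets are not explicit and depend on the space. With weights, $O(m)$ specially selected points are enough, see \cite{CDKU26} and the references there. Like \cite{WN18}, we only consider ordinary least squares.\\[12pt]
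In this paper we find the exact order of the number of scenarios for fixed $s$ and $\theta$ and all downward closed spaces. For Sobol and Halton sequences, order $K$ is necessary and sufficient. The minimum over all designs is of order
\[
H=\max\,(\nu_1+1)^2\cdots(\nu_s+1)^2,
\]
where the maximum runs over the monomials $x^\nu$ in the space. We have $H\le K$, and the quotient $K/H$ is unbounded for $s\ge2$. The minimum is attained, up to a constant, by Sobol and Halton sequences from which the points in an explicit boundary layer are removed. For an arbitrary design it suffices that $KD_N^*$ is small, and this condition is sharp as well.

\section{Theoretical Background}

\paragraph{Notation.} We write $\|\cdot\|$ for the $L^2$-norm of a real function and for the spectral norm of a matrix, and $|B|$ for the volume of a set. For multi-indices, $|j|=\sum_i|j_i|$. Inequalities, the maximum $j\vee k$ and the positive part $j_+$ are taken componentwise. Given a design, let
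\[
\mu(F)=\frac1N\sum_{n=0}^{N-1}F(z_n),\qquad \sigma(F)=\mu(F)-\int_{[0,1]^s}F(x)\,\mathrm{d}x,
\]
and write $\mu(B)$, $\sigma(B)$ if $F=\one_B$.

\paragraph{Legendre polynomials.} Let $L_k$ be the Legendre polynomial of degree $k$, normalized in $L^2([0,1])$. We use the classical facts
\begin{align}
&L_k(0)^2=L_k(1)^2=2k+1,\qquad L_k(y)^2\le\min\bigl\{2k+1,\,(y(1-y))^{-1/2}\bigr\}, \label{eq:leg1}\\
&\int_0^1y(1-y)L_k'L_l'\,\mathrm{d}y=k(k+1)\one_{k=l},\qquad \|L_k'\|^2=2k(k+1)(2k+1), \label{eq:leg2}
\end{align}
see \cite{Sze75}. The last bound in \eqref{eq:leg1} follows from Bernstein's inequality, Theorem~7.3.3 there. In particular, a polynomial $p$ of degree less than $n$ satisfies
\begin{align} \label{eq:inverse}
\|p\|_\infty^2\le n^2\|p\|^2,\qquad \int_0^1y(1-y)p'(y)^2\,\mathrm{d}y\le n^2\|p\|^2.
\end{align}
For $\nu\in\NN_0^s$ put $L_\nu(x)=\prod_iL_{\nu_i}(x_i)$ and $h(\nu)=\prod_i(\nu_i+1)^2$, and define
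\[
\|f\|_{(\alpha)}^2=\sum_{\nu\in\NN_0^s}h(\nu)^\alpha\langle f,L_\nu\rangle^2.
\]
The regression space is $P_\Lambda=\operatorname{span}\{L_\nu:\nu\in\Lambda\}$ for a set $\Lambda\subset\NN_0^s$ with $m\ge1$ elements. Its two parameters are
\[
H=\max_{\nu\in\Lambda}h(\nu),\qquad K=\sum_{\nu\in\Lambda}\prod_{i=1}^s(2\nu_i+1).
\]
The set $\Lambda$ is \textbf{downward closed} if $\nu'\le\nu\in\Lambda$ implies $\nu'\in\Lambda$. Then $P_\Lambda$ is spanned by the monomials $x^\nu$, $\nu\in\Lambda$, and
\begin{align} \label{eq:HK}
H\le K\le m^2.
\end{align}
The first inequality holds because the indices $\nu'\le\nu$ contribute exactly $h(\nu)$ to $K$. The second is proved in \cite{CCMNT15}.

\paragraph{Condition number.} If $p\in P_\Lambda$ has coefficient vector $v$, then $v^TGv=\mu(p^2)$. So the spectrum of $G$ is the same for all orthonormal bases of $P_\Lambda$, and
\[
\|G-\Id\|=\max\{|\sigma(p^2)|:\ p\in P_\Lambda,\ \|p\|=1\}.
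\]
If this norm is at most $r=\frac{\theta-1}{\theta+1}$, then $\kappa(G)=\lambda_{\max}(G)/\lambda_{\min}(G)\le\theta$.

\paragraph{Nets and sequences.} Fix integer bases $b_1,\ldots,b_s\ge2$ and let $b=\max_ib_i$. An \textbf{elementary box} is a set $\prod_i[a_ib_i^{-k_i},(a_i+1)b_i^{-k_i})\subset[0,1)^s$ with $a_i,k_i\in\NN_0$. Suppose first that all bases equal $b$. A design of $b^k$ points, $k\ge t$, is a \textbf{$(t,k,s)$-net} if every elementary box of volume $b^{t-k}$ contains exactly $b^t$ of them. A sequence is a \textbf{$(t,s)$-sequence} if all its blocks $(z_n)_{ab^k\le n<(a+1)b^k}$ with $k\ge t$ are $(t,k,s)$-nets. Sobol sequences are $(t,s)$-sequences in base $2$.

For pairwise coprime bases, the $n$-th point of the \textbf{Halton sequence} consists of the radical inverses of $n$ in these bases. By the Chinese remainder theorem, the indices $n$ for which $z_n$ lies in a given elementary box of volume $1/q$ form one residue class modulo $q$. Sobol and Halton sequences both start with $z_0=0$. For these facts see \cite{Nie92}, Chapters 3 and 4.

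\paragraph{A Koksma-Hlawka inequality.} The \textbf{star-discrepancy} $D_N^*$ is the supremum of $|\sigma(B)|$ over all $B=\prod_i[0,a_i)\subset[0,1)^s$. By inclusion and exclusion, $|\sigma(B)|\le2^sD_N^*$ for every box $B=\prod_i[a_i,a_i')\subset[0,1)^s$. We will restrict $\sigma$ to subboxes, where its total mass need not vanish, and therefore use the following standard variant of the Koksma-Hlawka inequality. For $u\subset\{1,\ldots,s\}$ let $\partial_u=\prod_{i\in u}\partial/\partial x_i$.

\begin{lem} \label{lem:KH}
Let $\tau$ be a finite signed measure on $[0,1)^s$ with $|\tau(B)|\le D$ for all boxes $B$. Then $|\int F\,\mathrm{d}\tau|\le D\sum_u\|\partial_uF\|_{L^1}$ for all $F\in C^\infty([0,1]^s)$.
\end{lem}
\begin{proof}
Let $k(x,y)=y\one_{[y,1)}(x)-(1-y)\one_{[0,y)}(x)$. Integration by parts in each variable gives
\[
F(x)=\sum_u\int_{[0,1]^s}\partial_uF(y)\prod_{i\in u}k(x_i,y_i)\,\mathrm{d}y.
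\]
For fixed $y$, the product is a linear combination of indicators of boxes, and the absolute values of the coefficients sum to $1$. Now integrate with respect to $\tau$.
\end{proof}

\paragraph{The large sieve.} Halton points will be treated with a two-sided form of the large sieve.

\begin{thm}[Montgomery-Vaughan] \label{thm:sieve}
Let $\xi$ run through finitely many real numbers with mutual distances at least $\eta$ modulo $1$, and let $a_\xi\in\mathbb{C}$. Then for all $N'\in\NN_0$
\[
\Biggl|\,\sum_{\ell=0}^{N'-1}\Bigl|\sum_\xi a_\xi e^{2\pi\mathrm{i}\xi\ell}\Bigr|^2-N'\sum_\xi|a_\xi|^2\Biggr|\le\frac1\eta\sum_\xi|a_\xi|^2.
\]
\end{thm}
Indeed, Theorem 1 of \cite{MV74} bounds $|\sum_{\xi\ne\xi'}a_\xi\overline{a_{\xi'}}/\sin\pi(\xi-\xi')|$ by the right-hand side. After summing the geometric series in $\ell$, the off-diagonal terms above form two sums of this type, each with a factor of modulus $\frac12$.

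\paragraph{Whitney cells.} Polynomials oscillate faster near the boundary, so we partition the cube accordingly. Let $w(y)=\min\{y,1-y\}$ and $W(x)=\prod_iw(x_i)$. Among the $b_i$-adic intervals whose closure contains neither $0$ nor $1$, the maximal ones partition $(0,1)$. We call them \textbf{Whitney intervals}. The parent of a Whitney interval $I$ touches $0$ or $1$, whence $|I|\le w(y)\le b|I|$ on $I$. A \textbf{cell} is a product $Q=I_1\times\ldots\times I_s$ of Whitney intervals in the bases $b_1,\ldots,b_s$. The cells are elementary boxes, they partition $(0,1)^s$, and
\begin{align} \label{eq:whitney}
|Q|\le W(x)\le b^s|Q|\qquad\text{for }x\in Q.
\end{align}

\section{Regression design}

\paragraph{Three classes of designs.} We treat the following cases together. Each comes with bases and with a \textbf{resolution} $\delta$.
\begin{itemize}
\item[(I)] An arbitrary design, with all $b_i=2$ and $\delta=15^sD_N^*$.
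\item[(II)] The first $N$ points of a $(t,s)$-sequence, or a $(t,k,s)$-net with $N$ points, in base $b$, with $\delta=b^t/N$.
\item[(III)] The first $N$ points of a Halton sequence, with $\delta=2/N$.
\end{itemize}
The \textbf{boundary layer} is
\[
\cB=\{x\in[0,1)^s:\ W(x)<b^s\delta\}.
\]
Regions of this shape are familiar from the integration of singular functions, compare \cite{Owe06}. The \textbf{trimmed design} consists of the points outside $\cB$. Let $\widetilde X$ be its design matrix and $\widetilde G=\frac1N\widetilde X^T\widetilde X$. Keeping the factor $\frac1N$ does not affect the condition number. From now on, $C$ and $c$ denote positive constants which depend only on $s$ and $b$ and may change from line to line.

\paragraph{The main result.} Put $\psi(\rho)=\rho\,\log^{3s}(e+1/\rho)$.

\begin{thm} \label{thm:main}
For every finite non-empty $\Lambda\subset\NN_0^s$ and every design of class (I), (II) or (III),
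\begin{align}
\|\widetilde G-\Id\|&\le C\,\psi(H\delta), \label{eq:main1}\\
\|G-\Id\|&\le C\,\bigl(\psi(H\delta)+K\delta\bigr). \label{eq:main2}
\end{align}
In particular, there is $c=c(s,b)>0$ such that the following holds for all $\theta>1$, with $r=\frac{\theta-1}{\theta+1}$.
\begin{itemize}
\item[(a)] If $H\delta\le c\,r/\log^{3s}(e/r)$, then $\kappa(\widetilde G)\le\theta$.
\item[(b)] If in addition $K\delta\le c\,r$, then $\kappa(G)\le\theta$.
\end{itemize}
\end{thm}

By \eqref{eq:HK}, any number $N\ge C(s,\theta)\,2^tm^2$ of Sobol points therefore gives $\kappa(G)\le\theta$ for all downward closed spaces of dimension at most $m$ simultaneously. Matching lower bounds follow in Theorem~\ref{thm:lower}.

The proof takes four lemmas. We expand a function on each cell, show that the design integrates suitable products of the pieces accurately, and sum over the cells by a Hardy-type inequality. The boundary layer is estimated separately and is the only source of the term $K\delta$. Analyzing nets through Haar expansions is a classical idea of Sobol. Temlyakov \cite{Tem18} used nets to discretize, without logarithmic loss, the norms of trigonometric polynomials with frequencies in a box.

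\paragraph{Local expansions.} Let $I$ be a Whitney interval in the $i$-th coordinate and $j\in\NN_0$. In class (I) put
\[
V_j(I)=\operatorname{span}\{\cos(\pi k(y-\inf I)/|I|):\ 0\le k<2^j\}.
\]
In classes (II) and (III) let $q_i(j)$ be the largest power of $b_i$ not exceeding $2^j$, and let $V_j(I)$ consist of the step functions for the partition of $I$ into $q_i(j)$ equal half-open intervals. All these functions are extended by zero outside $I$. In either case the spaces increase with $j$, and their union is dense in $L^2(I)$. Let $\Delta_{I,j}$ be the orthogonal projection onto $V_j(I)\ominus V_{j-1}(I)$, where $V_{-1}(I)=\{0\}$. For smooth $f$, Parseval's identity in the first case and Poincar\'e's inequality in the second give
\begin{align} \label{eq:jackson}
\|\Delta_{I,j}f\|\le2b\,2^{-j}|I|\,\|f'\|_{L^2(I)}\qquad(j\ge1).
\end{align}
For a cell $Q$ and $j\in\NN_0^s$, we define $V_j(Q)$ and $\Delta_{Q,j}$ as tensor products. The $\Delta_{Q,j}$ are mutually orthogonal projections, and their sum over $j$ is multiplication by $\one_Q$.

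The next lemma contains everything that we use about the design.

\begin{lem} \label{lem:design}
In each of the three classes the following holds.
\begin{itemize}
\item[(i)] Every elementary box $B$ satisfies $|\sigma(B)|\le\delta$.
\item[(ii)] Let $Q$ be a cell, $T\in\NN_0$, and $\cJ\subset\NN_0^s$ a set with $|j\vee k|\le T$ for all $j,k\in\cJ$. Assume that $2^T\delta\le|Q|$ or that $\cJ$ has only one element. Then
\[
|\sigma(fg)|\le\frac{2^T\delta}{|Q|}\,\|f\|\,\|g\|\qquad\text{for all }f,g\in\sum_{j\in\cJ}V_j(Q).
\]
\end{itemize}
\end{lem}
\begin{proof}
The bilinear form in (ii) is symmetric, so it suffices to consider $f=g$.

\emph{Class (I).} Part (i) is clear. Let $F$ be the function $f$ transported affinely from $Q$ to the unit cube, so that $\|F\|^2=\|f\|^2/|Q|$. The derivatives $\partial_u$ of distinct tensor cosines are orthogonal. Hence
\[
\|\partial_uF\|\le\pi^{|u|}\max_{j\in\cJ}2^{\sum_{i\in u}j_i}\,\|F\|.
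\]
For disjoint $u,v$ this yields $\|\partial_uF\|\|\partial_vF\|\le\pi^{|u|+|v|}2^T\|F\|^2$. We apply Lemma~\ref{lem:KH} to the transported restriction of $\sigma$ to $Q$ and use the Leibniz rule:
\[
|\sigma(f^2)|\le2^sD_N^*\sum_{u\cap v=\emptyset}\|\partial_uF\|\|\partial_vF\|\le(2+4\pi)^sD_N^*\,2^T\|F\|^2.
\]
Since $2+4\pi<15$, part (ii) follows.

\emph{Class (II).} The product of an element of $V_j(Q)$ and an element of $V_k(Q)$ lies in $V_{j\vee k}(Q)$. Thus $f^2$ is a linear combination of indicators of elementary boxes of volume at least $2^{-T}|Q|$.

Consider a sequence first. Let $F\ge0$ be any linear combination of indicators of elementary boxes, the smallest of which has volume $b^{-k}$. The sum of $F$ over each complete block of length $b^{t+k}$ equals $b^{t+k}\int F$. For the remaining incomplete block, both the sum of $F$ and the number of points times $\int F$ lie in $[0,b^{t+k}\int F]$. Hence $|\sigma(F)|\le\delta b^k\int F$. The choices $F=\one_B$ and $F=f^2$ give (i) and (ii).

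For a net, $\sigma(B)=0$ if $|B|\ge\delta$. A smaller elementary box lies in one of volume $\delta$, so that $\mu(B)$ and $|B|$ are both in $[0,\delta]$. This proves (i), and also (ii) if $2^T\delta\le|Q|$. If $\cJ$ has one element, then $f^2$ is a non-negative combination of indicators of disjoint elementary boxes of volume at least $2^{-T}|Q|$, and (ii) follows from (i).

\emph{Class (III).} Counting the members of a residue class gives (i). Let $q=1/|Q|$. The points of the design in $Q$ are $z_{n_0+q\ell}$ for $0\le\ell<N'$, where $0\le n_0<q$ and $|N'-N/q|\le1$. For $g\in V_j(Q)$, the sequence $\ell\mapsto g(z_{n_0+q\ell})$ has period $q(j)=\prod_iq_i(j_i)$. Both $q(j)$ and $q(k)$ divide $q(j\vee k)\le2^T$. Therefore
\[
f(z_{n_0+q\ell})=\sum_\xi a_\xi e^{2\pi\mathrm{i}\xi\ell}
\]
with frequencies at mutual distance at least $2^{-T}$ modulo $1$. Averaging over a common period shows that $\sum_\xi|a_\xi|^2=q\|f\|^2$. By Theorem~\ref{thm:sieve} we get $N|\sigma(f^2)|\le(2^T+1)\,q\|f\|^2$, which implies (ii).
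\end{proof}

\paragraph{The error on one cell.} For $\alpha>0$ define
\[
S_\alpha(f,Q)=\sum_{j\in\NN_0^s}\Bigl(\frac{4^{|j|}}{|Q|}\Bigr)^\alpha\|\Delta_{Q,j}f\|^2.
\]
Estimating each pair of indices $j,k$ separately would lose powers of $\log(1/\delta)$. We avoid this by applying Lemma~\ref{lem:design} to large groups of indices at once.

\begin{lem} \label{lem:cell}
Let $Q$ be a cell with $|Q|\ge\delta$, let $f\in C^\infty([0,1]^s)$ and $0<\eps\le\frac14$. Then
\[
|\sigma(\one_Qf^2)|\le C\eps^{-s}\sum_{\alpha\in\{1-\eps,\,1-3\eps\}}\delta^\alpha S_\alpha(f,Q).
\]
\end{lem}
\begin{proof}
The projections of $f$ onto $V_{(n,\ldots,n)}(Q)$ converge to $f$ uniformly on $Q$. For step functions this follows from uniform continuity, and for cosines from the bound $O(\prod_i(1+k_i)^{-2})$ for the coefficients. Projecting does not increase $S_\alpha(f,Q)$. We may thus replace $f$ by such a projection, and all sums below are finite.

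Choose $M\in\NN_0$ with $2^M\le|Q|/\delta<2^{M+1}$, and put
\[
f_J=\sum_{|j|=J}\Delta_{Q,j}f,\qquad y_J=2J-M,\qquad A_J=(1+|y_J|)^{(s-1)/2}\|f_J\|.
\]
We claim that for all $J,J'\in\NN_0$ and $\beta\in[\frac12,1]$
\begin{align} \label{eq:layers}
|\sigma(f_Jf_{J'})|\le3\cdot2^{\beta(J+J'-M)}A_JA_{J'}.
\end{align}

The groups are formed as follows. Given an integer $0\le d\le J$, assign to each $j$ with $|j|=J$ one multi-index $\gamma\in\NN_0^s$ with $\gamma\le j$ and $|\gamma|=d$. This splits the indices into at most $(1+d)^{s-1}$ groups, and two indices in the same group satisfy $|j\vee k|\le2J-d$. The corresponding decomposition $f_J=\sum_\gamma f_{J,\gamma}$ is orthogonal, so
\begin{align} \label{eq:groups}
\sum_\gamma\|f_{J,\gamma}\|\le(1+d)^{(s-1)/2}\|f_J\|.
\end{align}

Suppose that $J+J'\le M$ and, by symmetry, $J\ge J'$. Take $d=J-J'$. Let $\cJ$ be the union of one group and of all $k$ with $|k|=J'$. Then Lemma~\ref{lem:design}(ii) applies with $T=J+J'$. Summing over the groups, we obtain
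\[
|\sigma(f_Jf_{J'})|\le(1+d)^{(s-1)/2}\,2^{J+J'-M}\|f_J\|\|f_{J'}\|.
\]
As $1+d\le(1+|y_J|)(1+|y_{J'}|)$ and $J+J'-M\le0$, this implies \eqref{eq:layers}.

For the other case we first show that every $J$ satisfies
\begin{align} \label{eq:carleson}
\mu(f_J^2)^{1/2}\le\sqrt2\cdot2^{(J-M)_+/2}A_J.
\end{align}
If $J\le M$, take $d=(y_J)_+\le J$. Lemma~\ref{lem:design}(ii) with $T=M$ gives $\mu(f_{J,\gamma}^2)\le2\|f_{J,\gamma}\|^2$. If $J>M$, take $d=J\le y_J$. Now each group has one element, and the lemma with $T=J$ gives $\mu(f_{J,\gamma}^2)\le2\cdot2^{J-M}\|f_{J,\gamma}\|^2$. In both cases \eqref{eq:carleson} follows from \eqref{eq:groups} and the triangle inequality in $L^2(\mu)$.

If $J+J'>M$, then $(J-M)_++(J'-M)_+\le J+J'-M$. Hence
\[
|\sigma(f_Jf_{J'})|\le\mu(f_J^2)^{1/2}\mu(f_{J'}^2)^{1/2}+\|f_J\|\|f_{J'}\|\le3\cdot2^{(J+J'-M)/2}A_JA_{J'},
\]
which completes the proof of \eqref{eq:layers}.

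Finally, we sum \eqref{eq:layers} with $\beta=1-2\eps$ and use the Cauchy-Schwarz inequality:
\begin{align*}
|\sigma(\one_Qf^2)|&\le3\Bigl(\sum_J2^{\beta y_J/2}A_J\Bigr)^2\\
&\le3\sum_{y\in\mathbb{Z}}(1+|y|)^{s-1}2^{-\eps|y|}\ \sum_J2^{\beta y_J+\eps|y_J|}\|f_J\|^2.
\end{align*}
The sum over $y$ is at most $C\eps^{-s}$. The exponent in the last sum is $(1-\eps)y_J$ or $(1-3\eps)y_J$, and $2^{y_J}\le2\delta\,4^J/|Q|$. The lemma follows.
\end{proof}

\paragraph{Summation over the cells.} The weights in $S_\alpha$ are products over the coordinates. This reduces the summation to a one-dimensional inequality of Hardy type.

\begin{lem} \label{lem:hardy}
For $\frac14\le\alpha<1$ and $f\in L^2([0,1]^s)$,
\[
\sum_QS_\alpha(f,Q)\le C(1-\alpha)^{-2s}\|f\|_{(\alpha)}^2.
\]
\end{lem}
\begin{proof}
By Fatou's lemma, applied to the partial sums of the Legendre series, we may assume that $f$ is a polynomial. Let $s=1$ first. For $k\in\NN_0$ let $\Pi_k$ be the sum of all $\Delta_{I,j}$ with $4^k\le4^j/|I|<4^{k+1}$. Each Whitney interval $I$ occurs in $\Pi_k$ at most once. Let $p$ have degree less than $n$. For a term with $j\ge1$, inequality \eqref{eq:jackson} and $|I|\le2y(1-y)$ on $I$ give
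\[
\|\Delta_{I,j}p\|^2\le8b^2\,4^{-k}\int_Iy(1-y)p'(y)^2\,\mathrm{d}y.
\]
The intervals which occur with $j=0$ have $|I|\le4^{-k}$, so they lie in $\{w\le b4^{-k}\}$. Together they contribute at most $2b\,4^{-k}\|p\|_\infty^2$ to $\|\Pi_kp\|^2$. By \eqref{eq:inverse}, and since $\Pi_k$ is an orthogonal projection,
\[
\|\Pi_kp\|\le C\min\{1,n2^{-k}\}\|p\|.
\]
Write $f=\sum_{a\ge0}f_a$, where $f_a$ collects the Legendre terms with $2^a\le\nu+1<2^{a+1}$. Then
\[
2^{\alpha k}\|\Pi_kf\|\le C\sum_a2^{\alpha(k-a)}\min\{1,2^{a-k}\}\cdot2^{\alpha a}\|f_a\|.
\]
We have $\sum_{\ell\in\mathbb{Z}}2^{\alpha\ell}\min\{1,2^{-\ell}\}\le C/(1-\alpha)$. Young's convolution inequality therefore yields
\[
\sum_IS_\alpha(f,I)\le4\sum_k4^{\alpha k}\|\Pi_kf\|^2\le C(1-\alpha)^{-2}\|f\|_{(\alpha)}^2.
\]
In other words, the operator $\sum_{I,j}(4^j/|I|)^{\alpha/2}\Delta_{I,j}$ has norm at most $C/(1-\alpha)$ from $\|\cdot\|_{(\alpha)}$ to $L^2$. The norm of a tensor product of operators between Hilbert spaces is the product of the norms, and this is the assertion for general $s$.
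\end{proof}

\paragraph{The boundary layer.} It remains to estimate the contribution of the omitted points.

\begin{lem} \label{lem:boundary}
Every $p\in P_\Lambda$ satisfies $\mu(\one_\cB p^2)\le C\,(K\delta+\psi(H\delta))\,\|p\|^2$.
\end{lem}
\begin{proof}
We begin by counting points. For $l\in\NN_0^s$ let
\[
R_l=\{x\in[0,1)^s:\ w(x_i)\le2^{-l_i}\text{ for all }i\}.
\]
This set is covered by $2^s$ elementary boxes of volume at most $b^s2^{-|l|}$. So Lemma~\ref{lem:design}(i) gives $\mu(R_l)\le C(2^{-|l|}+\delta)$. Let $\ell_i(x)=\sup\{k\in\NN_0:w(x_i)\le2^{-k}\}$, which may be infinite. Then $2^{-\ell_i(x)}\le2w(x_i)$, and $x\in R_l$ if and only if $l\le\ell(x)$.

Put $M=\lfloor-\log_2((2b)^s\delta)\rfloor$, so that $\delta\le2^{-M}\le C\delta$. Every $x\in\cB$ has $|\ell(x)|\ge M$. Hence $\cB\cap R_l$ is covered by the sets $R_{l'}$ with $l'\ge l$ and $|l'|=\max\{M,|l|\}$. Each of these has measure $\mu(R_{l'})\le C\delta$, and counting them gives
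\begin{align} \label{eq:count}
\mu(\cB\cap R_l)\le C\delta\,\bigl(1+(M-|l|)_+\bigr)^{s-1}.
\end{align}

Next consider $g_l(x)=\prod_i\min\{1,(2^{l_i}w(x_i))^{-1/4}\}$. For $\gamma=(l-\ell(x))_+$ we have $x\in R_{l-\gamma}$ and $g_l(x)\le C2^{-|\gamma|/4}$. Thus $g_l\le C\sum_{0\le\gamma\le l}2^{-|\gamma|/4}\one_{R_{l-\gamma}}$. By \eqref{eq:count}, for any $0<\eps\le1$,
\begin{align} \label{eq:gl}
\mu(\one_\cB g_l)\le C\delta\bigl(1+(M-|l|)_+\bigr)^{s-1}\le C\delta+C\eps^{1-s}\delta^{1-\eps}2^{-\eps|l|}.
\end{align}
The last step uses $(1+y)^{s-1}\le C\eps^{1-s}2^{\eps y}$ for $y\ge0$.

For $a\in\NN_0^s$ let $\Lambda_a$ be the set of $\nu\in\Lambda$ with $2^{a_i}\le\nu_i+1<2^{a_i+1}$ for all $i$. Only non-empty $\Lambda_a$ are considered. Let $p=\sum_ap_a$ and $K=\sum_aK_a$ be the corresponding decompositions. Then $K_a\le4^s4^{|a|}$ and $4^{|a|}\le H$. By \eqref{eq:leg1}, every $\nu\in\Lambda_a$ satisfies $L_\nu^2\le C\prod_i(2\nu_i+1)\,g_{2a}^2$. The Cauchy-Schwarz inequality gives
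\[
|p_a|\le CK_a^{1/2}\|p_a\|\,g_{2a}.
\]
Moreover $g_{2a}g_{2a'}\le g_l$ for $l=2(a\vee a')$, and $|l|=|a|+|a'|+|a-a'|$. Inserting \eqref{eq:gl}, we find
\begin{align*}
\mu(\one_\cB p^2)\le{}&C\delta\Bigl(\sum_aK_a^{1/2}\|p_a\|\Bigr)^2\\
&+C\eps^{1-s}(H\delta)^{1-\eps}\sum_{a,a'}2^{-\eps|a-a'|}\|p_a\|\|p_{a'}\|.
\end{align*}
The first term is at most $CK\delta\|p\|^2$. By Young's inequality the double sum is at most $C\eps^{-s}\|p\|^2$. For $\eps=1/\log(e+1/(H\delta))$ we have $(H\delta)^{-\eps}\le e$, so the second term is at most $C\psi(H\delta)\|p\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p\in P_\Lambda$ with $\|p\|=1$. Then $\|p\|_{(\alpha)}^2\le H^\alpha$. For $\tau\ge\delta$ let $\Omega_\tau$ be the union of all cells of volume at least $\tau$. Lemma~\ref{lem:cell} applies to these cells. Every other cell satisfies $\|\one_Qp\|^2\le\tau^\alpha S_\alpha(p,Q)$ for all $\alpha>0$, by the definition of $S_\alpha$. With Lemma~\ref{lem:hardy} we obtain, for $0<\eps\le\frac14$,
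\begin{align*}
|\mu(\one_{\Omega_\tau}p^2)-1|&\le\sum_{|Q|\ge\tau}|\sigma(\one_Qp^2)|+\sum_{|Q|<\tau}\|\one_Qp\|^2\\
&\le C\eps^{-3s}\bigl((H\tau)^{1-\eps}+(H\tau)^{1-3\eps}\bigr).
\end{align*}
For $1/\eps=4\log(e+1/(H\tau))$ the last expression is at most $C\psi(H\tau)$. By \eqref{eq:whitney},
\[
\Omega_{b^s\delta}\ \subset\ [0,1)^s\setminus\cB\ \subset\ \Omega_\delta.
\]
Since $p^2\ge0$ and $\psi(b^s\rho)\le b^s\psi(\rho)$, this proves \eqref{eq:main1}. Adding Lemma~\ref{lem:boundary} gives \eqref{eq:main2}.

Now let $\rho_0=r/\log^{3s}(e/r)$ and $H\delta=u\rho_0$ with $0<u\le1$. Then
\[
\log(e+1/(H\delta))\le\log(e/u)\log(e+1/\rho_0)\le C\log(e/u)\log(e/r),
\]
so $\psi(H\delta)\le Cr\,u\log^{3s}(e/u)$. The factor $u\log^{3s}(e/u)$ tends to $0$ with $u$. If $c$ is small enough, the hypotheses of (a) and (b) therefore make the right-hand sides of \eqref{eq:main1} and \eqref{eq:main2}, respectively, at most $r$.
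\end{proof}

The bound \eqref{eq:main1} and part (a) are not restricted to polynomials. They hold for an orthonormal basis of any finite-dimensional subspace of $C^\infty([0,1]^s)$, if $H$ is defined as the maximum of $\|p\|_{(1)}^2$ on its unit sphere. Indeed, H\"older's inequality then gives $\|p\|_{(\alpha)}^2\le H^\alpha$ for $0<\alpha<1$, and nothing else about the space was used.

\paragraph{Lower bounds.} We now show that both $H$ and $K$ are needed. Part (a) below is related to Bernstein's classical theorem that an equal-weight quadrature rule of degree $n$ on an interval has at least order $n^2$ nodes.

\begin{thm} \label{thm:lower}
Let $\Lambda$ be downward closed and $\theta>1$.
\begin{itemize}
\item[(a)] Every design with $\kappa(G)\le\theta$ has $N\ge40^{-s}\theta^{-2}H$ points.
\item[(b)] If a fraction $\eta$ of the points lies at the origin, then $\kappa(G)\ge\eta K$. In particular, Sobol and Halton sequences need $N\ge K/\theta$ points for $\kappa(G)\le\theta$.
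\item[(c)] Let $m\ge2$ and $\theta\le\frac76$. If the first $N$ points of a sequence give $\kappa(G)\le\theta$ for all $N\ge N_0$, then $N_0\ge40^{-s}H/(24(\theta-1))$.
\end{itemize}
\end{thm}
\begin{proof}
Since $1\in P_\Lambda$, we have $\lambda_{\min}(G)\le1\le\lambda_{\max}(G)$. So the spectrum of $G$ lies in $[1/\kappa(G),\kappa(G)]$. The vector $(L_\nu(0))_{\nu\in\Lambda}$ has squared length $K$. In (b) this gives $\lambda_{\max}(G)\ge\eta K$, as claimed.

For $d\ge1$ consider $g=\sum_{k<d}L_k(1)L_k$. By \eqref{eq:leg1}, $g(1)=\|g\|_\infty=\|g\|^2=d^2$. Markov's inequality on $[0,1]$ gives $\|g'\|_\infty\le2d^4$, so $g(1-y)\ge d^2(1-2d^2y)$. Integrating over $0\le y\le1/(2d^2)$ shows that $\|g^2\|^2\ge\frac{d^2}{10}\|g\|^4$.

Choose $\nu\in\Lambda$ with $h(\nu)=H$. Let $p$ be the tensor product of these polynomials for $d=\lfloor\nu_i/2\rfloor+1\ge(\nu_i+1)/2$, normalized by $\|p\|=1$. Both $p$ and $p^2$ belong to $P_\Lambda$, and $\|p^2\|^2\ge40^{-s}H$. For every design with invertible $G$ it follows that
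\begin{align} \label{eq:peak}
\max_np(z_n)^2\ge\frac{\mu(p^4)}{\mu(p^2)}\ge\frac{40^{-s}H}{\kappa(G)}.
\end{align}
In (a), the left-hand side is at most $N\mu(p^2)\le N\theta$, which proves this part.

For (c), let $G_N$ be the matrix of the first $N$ points. Then $\|G_N-\Id\|\le\theta-1$ for $N\ge N_0$. The points with $N_0\le n<2N_0$ have the matrix $2G_{2N_0}-G_{N_0}$, whose spectrum lies in $[\frac12,\frac32]$. By \eqref{eq:peak}, for one of these $n$ the vector $\phi=(L_\nu(z_n))_{\nu\in\Lambda}$ satisfies $\phi^T\phi\ge p(z_n)^2\ge40^{-s}H/3$. On the other hand,
\[
\phi\phi^T-\Id=(n+1)(G_{n+1}-\Id)-n(G_n-\Id)
\]
has norm at most $4N_0(\theta-1)$. As $m\ge2$, this norm is at least $\max\{1,\phi^T\phi-1\}\ge\frac12\phi^T\phi$, and (c) follows.
\end{proof}

Part (b) also shows that the condition on $KD_N^*$ in class (I) is sharp in order. Take a design with star-discrepancy at most $\eta$ and move a fraction $\eta$ of its points to the origin. The result has $D_N^*\le2\eta$ and $\kappa(G)\ge\eta K$.

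\paragraph{Explicit constants.} The constants in Theorem~\ref{thm:main} grow with $s$. In applications there may be many risk drivers, while each basis function involves only a few of them. At the cost of a logarithm of the degree, we can give an explicit bound in which $s$ does not appear. As in \cite{MN15}, the Koksma-Hlawka inequality is applied to $p^2$ on the whole cube.

\begin{thm} \label{thm:explicit}
Suppose that $\nu_i<n$ for all $\nu\in\Lambda$ and all $i$. Then every design satisfies
\[
\|G-\Id\|\le\bigl(18(1+\log n)\bigr)^s\,H\,D_N^*.
\]
If moreover $\Lambda$ is downward closed and each $\nu\in\Lambda$ has at most $d\ge1$ non-zero entries, then
\[
\|G-\Id\|\le\bigl(21(1+\log n)\bigr)^{2d}\,K\,D_N^{(2d)},
\]
where $D_N^{(2d)}$ is the largest star-discrepancy of a projection of the design onto at most $2d$ coordinates.
\end{thm}
\begin{proof}
Put $\ell=1+\log n$, $\eta=1/(2n^2)$ and $\omega(y)=y(1-y)+\eta$. Let $f$ be a univariate polynomial of degree less than $n$. By \eqref{eq:leg1}, \eqref{eq:leg2} and the Cauchy-Schwarz inequality,
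\begin{align*}
\|f'\|^2&\le\sum_{k<n}\frac{2k(2k+1)}{k+1}\,\|f\|_{(1)}^2\le2n^2\|f\|_{(1)}^2,\\
\|f\|_\infty^2&\le\sum_{k<n}\frac{2k+1}{(k+1)^2}\,\|f\|_{(1)}^2\le2\ell\,\|f\|_{(1)}^2.
\end{align*}
Also $1/\omega(y)\le1/(y+\eta)+1/(1-y+\eta)$, so $\int_0^11/\omega\le2\log(1+2n^2)\le4\ell$. Using \eqref{eq:leg2} once more, we get
\[
\|\omega^{1/2}f'\|\le\sqrt2\,\|f\|_{(1)},\qquad\|\omega^{-1/2}f\|\le\sqrt8\,\ell\,\|f\|_{(1)},\qquad\|f\|\le\|f\|_{(1)}.
\]
Now let $f,g$ have degree less than $n$ in each of $s$ variables, and put $\omega_u=\prod_{i\in u}\omega(x_i)$. Taking tensor products of these three bounds, we obtain for disjoint $u,v$
\begin{align*}
\|\partial_uf\,\partial_vg\|_{L^1}&\le\|\omega_u^{1/2}\omega_v^{-1/2}\partial_uf\|\,\|\omega_v^{1/2}\omega_u^{-1/2}\partial_vg\|\\
&\le(4\ell)^{|u|+|v|}\|f\|_{(1)}\|g\|_{(1)}.
\end{align*}
The factors $(4\ell)^{|u|+|v|}$ sum to $(1+8\ell)^s\le(9\ell)^s$. Lemma~\ref{lem:KH} and the Leibniz rule thus give
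\begin{align} \label{eq:bilinear}
|\sigma(fg)|\le(18\ell)^sD_N^*\,\|f\|_{(1)}\|g\|_{(1)},
\end{align}
which implies the first claim.

For the second, write $p\in P_\Lambda$ as $\sum_up_u$, where $p_u$ collects the $\nu\in\Lambda$ with support $u$. Let $H_u$ be the maximum of $h(\nu)$ over these indices. The product $p_up_v$ depends on at most $2d$ variables, and we apply \eqref{eq:bilinear} to the corresponding projection of the design. Summing over $u,v$ and using the Cauchy-Schwarz inequality yields
\[
|\sigma(p^2)|\le(18\ell)^{2d}D_N^{(2d)}\,\|p\|^2\sum_uH_u.
\]
If $\nu$ attains $H_u$, the indices $\nu'\le\nu$ with support $u$ contribute $\prod_{i\in u}((\nu_i+1)^2-1)\ge(3/4)^dH_u$ to $K$. Hence $\sum_uH_u\le(4/3)^dK$. It remains to note that $\frac43\cdot18^2<21^2$.
\end{proof}

\paragraph{Summary and comparison.} For fixed $s$, $t$, $b$ and $\theta$, Theorems~\ref{thm:main} and \ref{thm:lower} determine the number of outer scenarios up to constants, uniformly over all downward closed spaces. The hyperbolic cross
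\[
\Lambda=\{\nu:\ (\nu_1+1)\cdots(\nu_s+1)\le n\},\qquad s\ge2,
\]
shows how the bounds differ. It has $m\asymp n(\log n)^{s-1}$, $K\asymp n^2(\log n)^{s-1}$ and $H=n^2$. The variation of $L_{n-1}$ is at least of order $n$, so the product $L_{n-1}(x_1)L_{n-1}(x_2)$ makes $V_{\max}$ at least of order $n^2$.
\begin{center}
\begin{tabular}{l|l}
Result & Order of $N$\\ \hline
Condition \eqref{eq:WN} for the Legendre basis & at least $n^3(\log n)^{2s-1}$\\
Bound for random points \cite{CDL13} & $n^2(\log n)^s$\\
Existence bound \cite{LT22}, \cite{DK26} & $n^2(\log n)^{s-1}$\\
Sobol or Halton points (this paper) & $n^2(\log n)^{s-1}$, sharp\\
The same points, trimmed (this paper) & $n^2$, optimal among all designs
\end{tabular}
\end{center}
The parameters of the regression enter as follows.
\begin{itemize}
\item The polynomial space matters only through $H$ and $K$, and the choice of its orthonormal basis is irrelevant. Neither the design nor the trimming depends on $\Lambda$, so the bounds remain valid when $\Lambda$ is selected from the data.
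\item The quality parameter of a $(t,s)$-sequence enters only through the factor $b^t$.
\item As $\theta\to1$, the trimmed design needs $O(Hr^{-1}\log^{3s}(e/r))$ scenarios, whereas the existence bound quoted in the introduction is $O(Kr^{-2})$. By Theorem~\ref{thm:lower}(c), no sequence can keep $\kappa(G)\le\theta$ from an index of smaller order than $H/r$ onwards.
\item By \eqref{eq:count} with $l=0$, trimming removes only $O(b^t(\log N)^{s-1})$ of the first $N$ points of a $(t,s)$-sequence.
\end{itemize}
We have not determined the best exponent of the logarithm in $\psi$, nor the best dependence on $s$ of the constants in Theorem~\ref{thm:main}. For low degrees and many risk drivers, Theorem~\ref{thm:explicit} is the more informative statement.

\begin{thebibliography}{CCMNT15}
\bibitem[CCMNT15]{CCMNT15} Chkifa, A., Cohen, A., Migliorati, G., Nobile, F., Tempone, R.: ``Discrete least squares polynomial approximation with random evaluations -- application to parametric and stochastic elliptic PDEs'', ESAIM Math. Model. Numer. Anal., 49, 815--837 (2015).
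\bibitem[CDKU26]{CDKU26} Chkifa, A., Dolbeault, M., Krieg, D., Ullrich, M.: ``Constructive discretization and approximation in reproducing kernel Hilbert spaces'', arXiv:2602.18719 (2026).
\bibitem[CDL13]{CDL13} Cohen, A., Davenport, M. A., Leviatan, D.: ``On the stability and accuracy of least squares approximations'', Found. Comput. Math., 13, 819--834 (2013).
\bibitem[DK26]{DK26} Dai, F., Kosov, E.: ``Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$'', arXiv:2612.13781 (2026).
\bibitem[KNK18]{KNK18} Krah, A.-S., Nikoli\'c, Z., Korn, R.: ``A Least-Squares Monte Carlo Framework in Proxy Modeling of Life Insurance Companies'', Risks, 6(2) (2018).
\bibitem[LT22]{LT22} Limonova, I., Temlyakov, V.: ``On sampling discretization in $L_2$'', J. Math. Anal. Appl., 515, 126457 (2022).
\bibitem[LS01]{LS01} Longstaff, F., Schwartz, E.: ``Valuing American options by simulation: A simple least-squares approach'', Rev. Financ. Stud., 14, 113--147 (2001).
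\bibitem[MN15]{MN15} Migliorati, G., Nobile, F.: ``Analysis of discrete least squares on multivariate polynomial spaces with evaluations at low-discrepancy point sets'', J. Complexity, 31, 517--542 (2015).
\bibitem[MV74]{MV74} Montgomery, H. L., Vaughan, R. C.: ``Hilbert's inequality'', J. London Math. Soc. (2), 8, 73--82 (1974).
\bibitem[Nie92]{Nie92} Niederreiter, H.: ``Random Number Generation and Quasi-Monte Carlo Methods'', SIAM, Philadelphia (1992).
\bibitem[Owe06]{Owe06} Owen, A. B.: ``Halton sequences avoid the origin'', SIAM Rev., 48, 487--503 (2006).
\bibitem[Sze75]{Sze75} Szeg\H{o}, G.: ``Orthogonal Polynomials'', 4th edition, American Mathematical Society, Providence (1975).
\bibitem[Tem18]{Tem18} Temlyakov, V. N.: ``Universal discretization'', J. Complexity, 47, 97--109 (2018).
\bibitem[WN18]{WN18} Wei\ss, C., Nikoli\'c, Z.: ``An Aspect of Optimal Regression Design for LSMC'', arXiv:1811.08509 (2018).
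\end{thebibliography}
\end{document}
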